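\documentclass[10pt]{article}
\usepackage[paperwidth=7in,paperheight=10in,textwidth=5.25in,textheight=8.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,times,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Two-Stage Data Summarization:\\ A Short Proof by a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary of a large dataset often has to serve many objectives. Two-stage submodular maximization models this task, and Mitrovic, Kazemi, Zadimoghaddam and Karbasi (2018) proved that one pass over the data suffices for a $1/(6+\epsilon)$-approximation. We give a short proof of their theorem from first principles. It follows one quantity along the stream: the value of the current solution together with the optimal elements seen so far. The proof applies to the original algorithm for all parameter values, and it improves the guarantee to $1/(5+\epsilon)$. We also rederive the accompanying distributed guarantees.
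\end{abstract}

\section{Introduction}

When many related optimization problems share a large ground set, it pays to shrink that set once and solve every problem on what remains. Think of a video service that can cache $\ell$ titles and shows each viewer $k$ of them. Viewers have different tastes, and each gains less from a title that resembles others already on offer. A good cache contains a good selection for the typical viewer.

This is \textbf{two-stage submodular maximization}. \citet{mitrovic} designed an algorithm for it, \textsc{Replacement-Streaming}, that reads the ground set once. Their main theorem gives a factor of $1/6$ when the optimal value is known, and $1/(6+\epsilon)$ when it is not.

Their proof passes through a history set for each objective, consisting of all elements that were ever in its solution. An induction compares the solution with the history set. A corollary bounds the marginal values of rejected elements with respect to the final history set. A decomposition into three separately estimated sums then compares the history sets with the optimum.

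\textbf{Our Contributions.} We replace these three steps with one telescoping sum. If $T$ is the current solution for an objective $f$, and $X$ is the part of its optimal solution that has arrived, we follow
\[
\Phi=f(T\cup X).
\]
This potential starts at $f(\emptyset)$ and ends at or above the optimal value. Only two kinds of arrival change it, and one inequality bounds both. No history set is needed. Theorems~\ref{thm:know} and~\ref{thm:guess} imply Theorems~1 and~2 of \citet{mitrovic}, and their proofs use no outside result. Section~\ref{sec:dist} carries the improvement over to the distributed setting. Table~\ref{tab} lists the resulting constants.

\begin{table}[t]
\centering\small
\caption{Approximation factors for the algorithms of \citet{mitrovic}, with $\beta$ tuned to each analysis. The distributed bounds hold in expectation.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Original proof} & \textbf{This paper}\\
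\midrule
\textsc{Replacement-Streaming-Know-Opt} & $1/6$ & $1/5$\\
\textsc{Replacement-Streaming} & $1/(6+\epsilon)$ & $1/(5+\epsilon)$\\
\textsc{Replacement-Distributed} & $(1-e^{-2})/4$ & $(1-e^{-2})/4$\\
\textsc{Distributed-Fast} ($\epsilon=1$) & $0.107$ & $0.120$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The two-stage problem is due to \citet{balkanski}, and \citet{stan} gave the centralized algorithm \textsc{Replacement-Greedy}. Later variants include a streaming version with a regularized objective \citep{yang} and a version in which the functions arrive online \citep{nikolaou}. Our subject is the analysis of the algorithms of \citet{mitrovic}. We do not claim that our constants are the best attained by any algorithm.

The closest earlier argument is that of \citet[Section~4.1]{bfs}, who introduced the swap rule for a single function and proved the factor $\alpha/(\alpha+1)^2$ for it. Theirs is the simplest previous analysis of the rule that we know. It also compares both the solution and the optimum with a history set, so our proof removes that step even for one function. Inequality~\eqref{eq:swap} below is essentially their Lemma~4.1. Paying for evictions out of the gains of swaps is a standard idea; see also \citet{ck}. Following a set that mixes the algorithm's solution with the optimum is familiar from the analysis of double greedy \citep{bfns}. What we add is the choice of $\Phi$ and the resulting direct argument.

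The case distinction on whether the summary fills up, and the moving grid of thresholds, come from \citet{sieve}. In the distributed setting we follow \citet{barbosa}, as Mitrovic et al.\ do. We replace the Lov\'asz extension in that argument with marginal values along a fixed order, a device used by \citet{mz}.

\section{Problem Definition}

Let $\Omega$ be a set of $n$ elements. We write $A+u$ for $A\cup\{u\}$, $A-u$ for $A\setminus\{u\}$, and $f(u|A)$ for $f(A+u)-f(A)$. A function $f:2^\Omega\to\mathbb{R}_{\ge0}$ is \textbf{monotone} if $f(u|A)\ge0$ always, and \textbf{submodular} if $f(u|A)\ge f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. We do not assume $f(\emptyset)=0$.

\noindent\textbf{Problem Statement.} We are given nonnegative monotone submodular functions $f_1,\dots,f_m$ and integers $k,\ell\ge1$. A solution consists of a summary $S\subseteq\Omega$ with $|S|\le\ell$ and sets $T_i\subseteq S$ with $|T_i|\le k$. The goal is to maximize its value
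\[
\frac1m\sum_{i=1}^m f_i(T_i).
\]
Throughout, $O$ and $O_1,\dots,O_m\subseteq O$ form a fixed optimal solution, of value $\Opt$. Evaluating a function takes unit time.

\section{Streaming Algorithm}

The elements arrive in an arbitrary order $u^1,\dots,u^n$. We first recall the update rule of \citet{mitrovic}. The gain from inserting $u$ into $T$, using the best swap if $T$ is full, is
\[
g_i(u,T)=
\begin{cases}
f_i(u|T) & \text{if } |T|<k,\\
\max_{y\in T}f_i(T+u-y)-f_i(T) & \text{if } |T|=k.
\end{cases}
\]
A parameter $\alpha>0$ determines which gains are large enough to count:
\[
\nabla_i(u,T)=
\begin{cases}
g_i(u,T) & \text{if } g_i(u,T)\ge\alpha f_i(T)/k,\\
0 & \text{otherwise.}
\end{cases}
\]
Algorithm~\ref{alg:run} applies their \textsc{Exchange} step to every element with a fixed threshold $\tau\ge0$. We call it the \emph{$\tau$-run} and denote its final value by $\val_\tau$. Note that $\nabla_i\ge0$, and that an insertion raises $f_i(T_i)$ by exactly $\nabla_i(u,T_i)$. In particular, $f_i(T_i)$ never decreases.

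\begin{algorithm}[ht]
\caption{The $\tau$-run}
\label{alg:run}
\begin{algorithmic}[1]
\STATE $S,T_1,\dots,T_m\gets\emptyset$
\FOR{$u=u^1,\dots,u^n$}
\IF{$|S|<\ell$ and $\frac1m\sum_i\nabla_i(u,T_i)\ge\tau$}
\STATE $S\gets S+u$
\FOR{each $i$ with $\nabla_i(u,T_i)>0$}
\STATE insert $u$ into $T_i$, by a best swap if $|T_i|=k$
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Knowing OPT}

\textsc{Replacement-Streaming-Know-Opt} is the $\tau$-run with $\tau=\Opt/(\beta\ell)$, for a parameter $\beta\ge1$. (For $\beta<1$ or $\alpha=0$, the original guarantees are vacuous.)

\begin{theorem}\label{thm:know}
For every $\tau\ge0$,
\begin{equation}\label{eq:main}
\val_\tau\ \ge\ \min\Big\{\frac{\alpha}{(\alpha+1)^2}(\Opt-\ell\tau),\ \ell\tau\Big\}.
\end{equation}
Thus $\tau=\Opt/(\beta\ell)$ gives the factor
$\min\big\{\frac{\alpha(\beta-1)}{\beta(\alpha+1)^2},\frac1\beta\big\}$.
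With $\alpha=1$, this equals $1/6$ at $\beta=6$ and $1/5$ at $\beta=5$.
\end{theorem}

\begin{proof}
Each accepted element raises the value by at least $\tau$. If $S$ fills up, then $\val_\tau\ge\ell\tau$. So assume that the final summary $S$ has fewer than $\ell$ elements. Writing $\nabla_i(u)$ for $\nabla_i(u,T_i)$ at the arrival of $u$, we then have
\begin{equation}\label{eq:reject}
\frac1m\sum_{i=1}^m\nabla_i(u)<\tau\qquad\text{for every }u\notin S.
\end{equation}

Fix $i$, write $f=f_i$ and $T=T_i$, and let $F_i$ be the final value of $f(T)$. Let $X$ be the set of elements of $O_i$ that have arrived so far, and put $\Phi=f(T\cup X)$. Initially $\Phi=f(\emptyset)$, and at the end $\Phi\ge f(O_i)$.

Suppose that $u$ arrives when the sets are $T$ and $X$, and let $g=g_i(u,T)$. The union $T\cup X$ acquires no element other than $u$. By monotonicity and submodularity, $\Phi$ therefore rises by at most $f(u|T)$. Moreover,
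\begin{equation}\label{eq:swap}
f(u|T)\le g+f(T)/k.
\end{equation}
This is clear if $|T|<k$. If $|T|=k$, build $T$ one element at a time. Some element $y$ adds at most $f(T)/k$. By submodularity, deleting $y$ from $T+u$ loses at most that much, which gives~\eqref{eq:swap}.

The potential changes only if $u$ joins $T$ or $X$.
\begin{itemize}
\item \emph{$u$ joins $T$.} Then $f(T)/k\le g/\alpha$, so $\Phi$ rises by at most $(1+1/\alpha)g$. Over all such arrivals, the gains $g$ sum to $F_i-f(\emptyset)$.
\item \emph{$u$ joins only $X$.} The definition of $\nabla_i$ gives $g\le\nabla_i(u)+\alpha f(T)/k$, so $\Phi$ rises by at most $\nabla_i(u)+(1+\alpha)F_i/k$. There are at most $k$ such arrivals. Here $\nabla_i(u)=0$ if $u\in S$, since otherwise $u$ would have joined $T$.
\end{itemize}
Adding these increments to the initial value $f(\emptyset)\ge0$ yields
\[
f_i(O_i)\ \le\ \Big(1+\frac1\alpha\Big)F_i+(1+\alpha)F_i+\sum_{u\in O\setminus S}\nabla_i(u).
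\]
Average over $i$. By~\eqref{eq:reject} and $|O|\le\ell$, we get
$\Opt\le\frac{(\alpha+1)^2}{\alpha}\val_\tau+\ell\tau$.
\end{proof}

The original theorem has $(\alpha+1)^2+\alpha$ in place of $(\alpha+1)^2$. The extra term appears because its proof sorts the missed elements of $O_i$ into two classes and allows $k$ elements in each.

\subsection{Guessing OPT in the Streaming Setting}

When $\Opt$ is unknown, \textsc{Replacement-Streaming} keeps several runs in parallel. Fix $\epsilon>0$ and define
\[
\delta^t=\max_{s\le t}\frac1m\sum_{i=1}^m f_i(\{u^s\}),
\qquad
L^t=\frac{\delta^t}{(1+\epsilon)\beta\ell}.
\]
Both quantities are nondecreasing in $t$. Algorithm~\ref{alg:guess} uses the thresholds between them.

\begin{algorithm}[ht]
\caption{\textsc{Replacement-Streaming} \citep{mitrovic}}
\label{alg:guess}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE $\Gamma^t\gets\{(1+\epsilon)^j: j\in\mathbb{Z}\}\cap[L^t,\delta^t]$
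\STATE discard the runs whose thresholds are outside $\Gamma^t$
\STATE start a run from empty sets for each new threshold in $\Gamma^t$
\STATE pass $u^t$ to every current run
\ENDFOR
\STATE return the best current solution (empty sets if there is none)
\end{algorithmic}
\end{algorithm}

Call $\tau$ \emph{admissible} if it is an integer power of $1+\epsilon$ and $\tau\ge L^n$. We impose no upper limit, which spares us an upper bound on $\Opt$.

\begin{lemma}\label{lem:lazy}
Consider the $\tau$-runs on the whole stream, for all admissible $\tau$. Algorithm~\ref{alg:guess} attains the largest of their values, and the elements it holds at the end are exactly those in their summaries.
\end{lemma}

\begin{proof}
Since $\nabla_i(u,\emptyset)\le f_i(\{u\})$, the $\tau$-run accepts nothing while $\delta^t<\tau$. Starting it when $\delta^t$ first reaches $\tau$ thus does not change its outcome, and an admissible run is never discarded. An admissible run that is never started would have ended with empty sets, which have the least possible value.
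\end{proof}

\begin{theorem}\label{thm:guess}
\textsc{Replacement-Streaming} has the following guarantees.
\begin{itemize}
\item It returns a feasible solution of value at least
\[
\min\Big\{\frac{\alpha(\beta-1)}{\beta(\alpha+1)^2},\ \frac1{\beta(1+\epsilon)}\Big\}\cdot\Opt.
\]
\item With $\alpha=1$, this factor is $\frac1{6+\epsilon}$ at the original setting $\beta=\frac{6+\epsilon}{1+\epsilon}$, and $\frac1{5+\epsilon}$ at $\beta=\frac{5+\epsilon}{1+\epsilon}$.
\item It reads the stream once, holds $O(\ell N)$ elements, and spends $O(kmN)$ time per element, where $N=2+\log_{1+\epsilon}(\beta\ell)$. For bounded $\beta$ and $\epsilon$, and $\ell\ge2$, we have $N=O(\frac{\log\ell}{\epsilon})$.
\end{itemize}
\end{theorem}

\begin{proof}
Feasibility is immediate, and we may assume $\Opt>0$. Choose an integer power $\tau$ of $1+\epsilon$ with
\[
\frac{\Opt}{\beta(1+\epsilon)}\le\ell\tau\le\frac{\Opt}{\beta}.
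\]
A single element is a feasible summary, so $\delta^n\le\Opt$ and $\tau$ is admissible. Lemma~\ref{lem:lazy} and~\eqref{eq:main} give the first item, and substitution gives the second. Finally, $|\Gamma^t|\le N$, and each run holds at most $\ell$ elements and makes $O(km)$ evaluations per arrival.
\end{proof}

\section{Distributed Algorithm}\label{sec:dist}

The proof of the main theorem is complete. We now derive the two distributed guarantees of \citet[Theorems~3 and~4]{mitrovic}. Like the original proofs, ours uses the following published result.

On a ground set $V$, \textsc{Replacement-Greedy} starts from empty sets and performs $\ell$ rounds. Each round selects an element $u\in V$ maximizing $\sum_i\max\{0,g_i(u,T_i)\}$, adds it to $S$, and inserts it into every $T_i$ where its gain is positive. \citet{stan} proved that this takes $O(km\ell|V|)$ time and achieves at least $\rho=\frac12(1-e^{-2})$ times the optimal value on $V$.

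Fix an order on $\Omega$, to be used for all streams and for breaking all ties. Both distributed algorithms send each element independently to a uniformly random one of $\mathsf{M}$ machines. A machine that receives $V$ runs a local algorithm and reports a solution and a set $C(V)\subseteq V$.
\begin{itemize}
\item In \textsc{Replacement-Distributed}, it runs \textsc{Replacement-Greedy}, and $C(V)$ is the summary.
\item In \textsc{Distributed-Fast}, it runs Algorithm~\ref{alg:guess}, and $C(V)$ is the union of the final summaries.
\end{itemize}
A coordinator runs \textsc{Replacement-Greedy} on the union of the reported sets. It returns the best among its own solution and the reported ones.

\begin{theorem}\label{thm:dist}
Let $\gamma>0$ be the approximation factor of the local algorithm. The returned solution has expected value at least $\frac{\rho\gamma}{\rho+\gamma}\Opt$. We may take $\gamma=\rho$ for \textsc{Replacement-Distributed}, and the factor of Theorem~\ref{thm:guess} for \textsc{Distributed-Fast}.

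For fixed $\beta$ and $\epsilon$, the expected time of one machine plus the coordinator is, respectively,
\[
O\Big(\frac{km\ell n}{\mathsf{M}}+\mathsf{M}km\ell^2\Big)
\quad\text{and}\quad
O\Big(\frac{kmn\log\ell}{\mathsf{M}}+\mathsf{M}km\ell^2\log\ell\Big).
\]
\end{theorem}

\begin{proof}
We first show that elements ignored one at a time do not help when offered together.

\begin{lemma}\label{lem:ignore}
If $u\notin C(V+u)$ for every $u\in R$, then the local algorithm's value on $V$ is at least its value on $V\cup R$.
\end{lemma}

\begin{proof}
Consider a greedy run or a $\tau$-run on $V\cup R$. Removing elements that it has not yet selected does not affect its selections so far. Hence, if $u$ is the first element of $R$ that it selects, the same run on $V+u$ also selects $u$. If it selects no element of $R$, its output is the same as on $V$.

This proves the lemma for \textsc{Replacement-Greedy}. For Algorithm~\ref{alg:guess}, a threshold admissible for $V\cup R$ is also admissible for $V$ and for every $V+u$ with $u\in R$. By Lemma~\ref{lem:lazy} and the hypothesis, its run selects no element of $R$, so it has the same output on $V$. Lemma~\ref{lem:lazy} now gives the claim.
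\end{proof}

For $u\in O_i$, let $w_i(u)$ be the marginal value of $u$ under $f_i$ with respect to the elements of $O_i$ that precede it. For $Y\subseteq O$, put
\[
h(Y)=\frac1m\sum_{i=1}^m\Big(f_i(\emptyset)+\sum_{u\in Y\cap O_i}w_i(u)\Big).
\]
By submodularity, the solution with summary $Y$ and sets $Y\cap O_i$ has value at least $h(Y)$. By telescoping, $h(Y)+h(O\setminus Y)\ge\Opt$.

Let $V^j$ be the input of machine $j$, and define
\[
P=\{u\in O: u\in C(V^1+u)\},\qquad Q=O\cap\bigcup_j C(V^j).
\]
Conditioned on $u$ going to machine $j$, the set $V^j$ is distributed as $V^1+u$. Thus $\Pr[u\in Q]=\Pr[u\in P]$ for each $u\in O$, and $\E[h(Q)]=\E[h(P)]$ by linearity.

Let $W$ be the returned value. The coordinator sees $Q$, so $W\ge\rho\,h(Q)$. Lemma~\ref{lem:ignore} with $V=V^1$ and $R=O\setminus P$ gives $W\ge\gamma\,h(O\setminus P)$. Therefore
\[
\Big(\frac1\rho+\frac1\gamma\Big)\E[W]\ \ge\ \E[h(P)+h(O\setminus P)]\ \ge\ \Opt.
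\]
The time bounds follow because a machine receives $n/\mathsf{M}$ elements in expectation and reports at most $\ell$, respectively $O(\ell\log\ell)$, of them.
\end{proof}

\section{Conclusion}

The streaming guarantee for two-stage submodular maximization follows by summing the increments of $f(T\cup X)$. This avoids the history sets of earlier analyses and gives a better constant, with no change to the algorithm or to its time and memory bounds.

\end{document}
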